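# Two Momenta Suffice: Tight Communication Bounds for Multi-timescale Optimizers with Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-timescale optimizers such as MT-DAO reduce communication by mixing several momenta on each worker and averaging states only occasionally. We determine how little communication this design can achieve, optimizing over the number of momenta, their decay rates, their weights and the step size. For $M$ workers on smooth, strongly convex problems with condition number $\kappa$, matching synchronous training takes $\Theta(\sqrt\kappa\,M^{1/3}\Lambda)$ rounds, where $\Lambda$ is the logarithm of the signal-to-noise ratio. Two momenta attain this bound. Both have memory longer than a round, and the current gradient receives no separate weight. Up to logarithms, this improves the guarantee of FedAc, the best we know of for local updates with plain averaging, by a factor $\min\{\kappa,M\}^{1/6}$. The matching lower bound holds for any number of momenta and extends, up to logarithms, to arbitrary synchronization schedules. For convex objectives with weight decay, we improve FedAc's drift term from $R^{-1}$ to $R^{-8/7}$ in the number of rounds $R$, and show that this exponent is optimal for the family.

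## 1 Introduction

Local updates save bandwidth, but workers drift apart between synchronizations. MT-DAO [1] counters this drift with a convex combination of momenta that decay at different rates, and needs no outer optimizer. Its framework admits any number of momenta. Its experiments use one slow momentum together with the current gradient, and its convergence theorem does not identify the best combination.

That one-momentum form also underlies FedAc [2], which reaches linear speedup in $\tilde O(\min\{\sqrt{\kappa M},\,\kappa^{2/3}M^{1/3}\})$ rounds. Accelerated minibatch SGD, which takes no local steps, needs only $\tilde O(\sqrt\kappa)$ rounds [6]. Additional timescales might close all of this gap, part of it, or none of it. We therefore ask:

> *How few rounds does the best multi-timescale optimizer need to match synchronous training, and how many momenta are enough to get there?*

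We answer both parts for the constant-coefficient SGDM form of the framework with plain averaging, which is the form analyzed in [1].

> **Contributions:**
>
> 1. **A Faster Two-Momentum Tuning.** Replacing the gradient term by a momentum of intermediate memory gives linear speedup in $O(\sqrt\kappa M^{1/3}\Lambda)$ rounds. The guarantee holds for the last iterate and extends to heterogeneous data (Theorem 1).
> 2. **A Lower Bound for the Whole Family.** No number of momenta improves this round count by more than a constant factor (Theorem 2 and Corollary 3).
> 3. **The Optimal Convex Exponent.** With weight decay, the best drift term on convex problems is of order $R^{-8/7}$ (Theorem 4).

**Table 1.** Rounds for linear speedup on homogeneous data with $T$ steps per worker. Logarithms are omitted, and the convex column normalizes smoothness, noise and initial distance to one.

| Method | Strongly convex | Convex |
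|---|---|---|
| *Local updates with plain averaging* | | |
| Local SGD [3] | $\kappa M$ | $T^{1/2}M^{3/2}$ |
| FedAc [2] | $\min\{\kappa^{1/2}M^{1/2},\kappa^{2/3}M^{1/3}\}$ | $\min\{T^{1/4}M^{3/4},T^{1/3}M^{2/3}\}$ |
| **Two momenta (upper bound)** | $\kappa^{1/2}M^{1/3}$ | $T^{1/4}M^{7/12}$ |
| **Any number of momenta (lower bound)** | $\kappa^{1/2}M^{1/3}$ | $T^{1/4}M^{7/12}$ |
| *Acceleration on the server* | | |
| Accelerated minibatch SGD [5, 6] | $\kappa^{1/2}$ | $T^{1/4}M^{1/4}$ |

## 2 Choosing the Timescales

The workers minimize $f=\frac1M\sum_{m=1}^M f_m$. A **configuration** consists of a step size $\eta>0$, decay rates $\beta_1,\dots,\beta_N\in[0,1)$, and weights $\omega_0,\dots,\omega_N\ge0$ that sum to one. We set $\beta_0=0$, so $\omega_0$ is the weight of the current gradient. Starting from a common $x_0$ and zero momenta, worker $m$ draws a stochastic gradient $g_t^m$ at $x_t^m$ and computes

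$$
u_{t+1}^{j,m}=\beta_ju_t^{j,m}+(1-\beta_j)g_t^m,\qquad 
x_{t+1}^m=x_t^m-\eta\sum_{j=0}^N\omega_ju_{t+1}^{j,m}. \tag{1}
$$

A **schedule** specifies in advance which states are replaced by their worker averages at each step. A step is a *communication step* if it contains any averaging, and is *local* otherwise. The **$K$-periodic schedule** averages all states after every $K$-th update, and we then write $R=T/K$. Bars denote worker averages. The output is $\bar x_T$.

### 2.1 The Step Response

Synchronization preserves worker averages. Unrolling (1) therefore gives, for every schedule,

$$
\bar x_t=x_0-\sum_{s<t}S(t-s)\,\bar g_s,\qquad S(k):=\eta\sum_{j}\omega_j(1-\beta_j^k),\quad S(0):=0. \tag{2}
$$

Thus $S(k)$ is the displacement caused by a unit gradient after $k$ steps. Its increments are nonnegative and nonincreasing, so

$$
\frac k\ell\,S(\ell)\le S(k)\le S(\ell)\qquad(1\le k\le\ell). \tag{3}
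$$

Progress requires $S$ to be large at lags comparable to $T$. Worker drift is of order $\sigma^2\sum_{k<K}S(k)^2$ for gradient variance $\sigma^2$, so $S$ should be small at lags below $K$.

### 2.2 The Cost of Using the Gradient as the Fast Component

A slow momentum needs a faster component to damp its oscillations [11]. When that component is the gradient, its full weight appears in $S(1)$ and creates drift in every round. A momentum with decay $1-p$ contributes at most a fraction $pk$ of its weight to $S(k)$, yet it still damps oscillations of frequency below $p$.

For a slow momentum with decay $1-q$, tuned for acceleration, the fastest oscillation has frequency about $\sqrt\kappa\,q$. This suggests taking $p\asymp\sqrt\kappa\,q$, which can be far below $1/K$.

### 2.3 The Two-Momentum Tuning

Let $\mu$ and $L$ be the strong convexity and smoothness constants, and let $\kappa=L/\mu$. For $0<q\le1/(4\sqrt\kappa)$, set $p=4\sqrt\kappa\,q$ and

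$$
\beta_1=1-q,\quad \beta_2=1-p,\quad 
(\omega_0,\omega_1,\omega_2)=\frac{(0,\;2\sqrt\kappa,\;1)}{1+2\sqrt\kappa},\quad 
\eta=\frac q\mu\Big(1+\frac1{2\sqrt\kappa}\Big). \tag{4}
$$

Both buffers are first momenta. The only free parameter is $q$.

## 3 Convergence Guarantees

**Assumption 1 (Strong convexity and smoothness).** Each $f_m$ is $\mu$-strongly convex and $L$-smooth, and $f(x_0)-f^*\le\Delta$.

**Assumption 2 (Stochastic gradients).** Samples are independent across workers and steps. At every $x$, we have $\mathbb E g^m=\nabla f_m(x)$ and $\mathbb E\|g^m-\nabla f_m(x)\|^2\le\sigma^2$.

**Assumption 3 (Heterogeneity).** At every $x$, we have $\frac1M\sum_m\|\nabla f_m(x)-\nabla f(x)\|^2\le G^2$.

A problem is *homogeneous* if all workers share one objective and one gradient oracle. Define

$$
\Psi(q):=\frac{q\sigma^2}{\mu}\Big(\frac1M+\min\{1,\,4\sqrt\kappa\,qK\}^3\Big).
$$

**Theorem 1.** *Under Assumptions 1–3, run the tuning (4) with the $K$-periodic schedule.*

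*(a) If $pK\le1$, then*

$$
\mathbb Ef(\bar x_T)-f^*\le3\Delta e^{-qT/4}+\frac{9q\sigma^2}{\mu M}+\frac{2q}{\mu}(pK)^3(\sigma^2+KG^2).
$$

*(b) If the problem is homogeneous, then for every $K$,*

$$
\mathbb Ef(\bar x_T)-f^*\le3\Delta e^{-qT/4}+9\Psi(q).
$$

The proof is in Appendix B. With $q=\tilde\Theta(1/T)$ and $G=0$, the drift term is $\tilde O\big(\frac{\sigma^2}{\mu T}\cdot\frac{\kappa^{3/2}}{R^3}\big)$. The corresponding term for FedAc is $\tilde O\big(\frac{\sigma^2}{\mu T}\min\{\frac{\kappa}{R^2},\frac{\kappa^2}{R^3}\}\big)$.

For a configuration and a schedule, let $\mathrm{err}$ be the supremum of $\mathbb Ef(\bar x_T)-f^*$ over homogeneous problems of any dimension that satisfy Assumptions 1 and 2. The letters $c,C$ denote positive universal constants, whose values may change between occurrences.

**Theorem 2.** *Let $\kappa\ge2500$, and take any configuration, with any number of momenta.*

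*(a) If communication steps are at least $K\ge2$ steps apart, there is $q\in[0,1/(4\sqrt\kappa)]$ such that*

$$
\mathrm{err}\ge c\big(\Delta e^{-CqT}+\Psi(q)\big).
$$

*(b) For every schedule with at most $R\ge1$ communication steps,*

$$
\mathrm{err}\ge c\min\Big\{\Delta,\ \frac{\sigma^2}{\mu T}\min\Big\{1,\frac{\kappa^{3/2}}{R^3},\frac{T}{MR}\Big\}\Big\}.
$$

The proof is in Appendix C. Since $\Psi(aq)\le a^4\Psi(q)$ for $a\ge1$, Theorems 1(b) and 2(a) match. For any configuration with a periodic schedule and $K\ge2$, some tuning (4) has error at most $C\cdot\mathrm{err}+3\Delta e^{-T/(16\sqrt\kappa)}$.

Part (b) allows each state its own synchronization period, as in [1, 21]. Up to logarithms, linear speedup still requires $\min\{T,\sqrt\kappa M^{1/3}\}$ communication steps.

> **Two Momenta Suffice:** The tuning (4) achieves the best worst-case trade-off between convergence speed, noise and drift in the family, up to constants.

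## 4 Consequences for Communication

### 4.1 Rounds Needed to Match Synchronous Training

Let $\Lambda=\log(\mu MT\Delta/\sigma^2)$. Assume $\Lambda\ge1$, $T\ge16\sqrt\kappa\Lambda$ and $\kappa\ge2500$. Even with averaging at every step, the best error in the family is of order

$$
\varepsilon_{\rm sync}:=\frac{\Lambda\sigma^2}{\mu MT},
$$

as shown at the end of Appendix C. We use this as the synchronous benchmark.

**Corollary 3.** *Use the $K$-periodic schedule with $K\ge2$.*

*(a) If $R\ge16\sqrt\kappa M^{1/3}\Lambda$, the tuning (4) with $q=4\Lambda/T$ has $\mathrm{err}\le75\,\varepsilon_{\rm sync}$.*

*(b) For every $A\ge1$ there are $c_A,C_A>0$ with the following property. If $M,\Lambda\ge C_A$ and some configuration has $\mathrm{err}\le A\varepsilon_{\rm sync}$, then $R\ge c_A\sqrt\kappa M^{1/3}\Lambda$.*

Accelerated minibatch SGD reaches this error in $O(\sqrt\kappa\Lambda)$ rounds [6]. So no choice of inner timescales replaces server-side acceleration in the worst case: a factor of order $M^{1/3}$ remains.

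> **Both Momenta Outlast the Round:** At the optimal communication budget, the faster momentum in (4) remembers about $M^{1/3}$ rounds. The slower one remembers about $\sqrt\kappa M^{1/3}$ rounds.

### 4.2 Convex Objectives

Now consider homogeneous problems with $f$ convex and $L$-smooth, $\|x_0-x^*\|\le D$, and Assumption 2. As in [2], we allow weight decay: the term $\gamma(x-x_0)$ is added to every gradient, with a tunable $\gamma\in[0,L/8]$. Define

$$
\varepsilon_{\rm drift}:=\min\Big\{\frac{\sigma D}{\sqrt T},\ \frac{L^{3/7}\sigma^{4/7}D^{10/7}}{K^{2/7}R^{8/7}}\Big\}.
$$

**Theorem 4.** *Let $M,K\ge2$ and $T=KR$, and use the $K$-periodic schedule. The infimum over configurations and $\gamma$ of the worst-case error is, up to a factor polylogarithmic in $T$,*

$$
\min\Big\{LD^2,\ \frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt{MT}}+\varepsilon_{\rm drift}\Big\}.
$$

*Two momenta attain this rate.*

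The proof is in Appendix D. For comparison, both drift terms of FedAc decay as $R^{-1}$ at fixed $K$, and its deterministic term is $LD^2/(TR)$.

## 5 Related Work

The worst-case behavior of Local SGD on homogeneous convex problems is known [3, 4], and recent work sharpens it under second-order heterogeneity [10]. FedAc [2] is the closest predecessor of Theorem 1. Written in terms of its query point, it is (1) with $N=1$, although it returns a shifted iterate. SLowcal-SGD [8] also limits drift through slowly moving query points, and needs $T^{1/3}M^{2/3}$ rounds on convex problems. Faster rates are available with an accelerated outer optimizer [7] or, in some regimes, with variance reduction for smooth sample losses [9]. The min-max bound of [5] covers all intermittent-communication algorithms, so it cannot detect the extra factor $M^{1/3}$.

Mixtures of momenta appear in AggMo [11], QHM [12] and AdEMAMix [13]. The analysis of aggregated heavy ball in [15] recovers the rates known for one momentum, and [16] attributes much of AdEMAMix's gain to parameter norms. Experiments in [13] find no benefit from a third buffer, while [14] proposes replacing the fast buffer by the gradient. Our results support the first observation and give a reason to keep the fast buffer when updates are local.

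Our proofs use several existing ideas. The upper bound treats drift as a perturbation [18], through the inexact-oracle inequalities of [17]. The sequence $z_t$ below is the virtual iterate used in [1]. The sequence $y_t$ is motivated by Nesterov's method and by Zames–Falb multipliers [19]. The averaging argument in Theorem 1(b) follows [3], and its extension to acceleration is noted in [10]. The lower bound starts from the observation in [3, 4] that a piecewise quadratic turns noise into bias. Our addition is to direct the noise at up to order $\sqrt\kappa$ coordinates in succession, so that their biases accumulate.

## 6 Conclusion

Multi-timescale momentum with plain averaging matches synchronous training in $\Theta(\sqrt\kappa M^{1/3}\Lambda)$ rounds. An intermediate momentum supplies the damping that acceleration needs while adding little drift within a round. Further momenta cannot improve the order, because every nonnegative mixture has a concave step response. A better worst-case guarantee requires changing another part of the design, such as the aggregation rule, or assuming more about the problem.

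# Appendix

## A Limitations

The lower bounds concern the last iterate, constant coefficients, nonnegative weights and plain averaging. They do not cover iterate averaging, learning-rate schedules or adaptive preconditioners.

The hard oracle chooses its noise direction from the query point. Assumption 2 permits this, but the oracle need not arise from $L$-smooth sample losses. The construction in [5] has the same limitation.

We prove that two momenta suffice, but not that two are necessary. Our comparison with one momentum uses FedAc's published guarantees. We do not claim that the dependence on $G$ is tight, and we report no experiments.

## B Convergence Analysis of the Two-Momentum Tuning

**Auxiliary notation.** Translate so that $x^*=0$ and $f^*=0$. Put $\alpha=q^2/\mu$. Then

$$
p^2=16\alpha L,\qquad q\le p/4,\qquad p\le 1,\qquad \eta=\alpha/q+2\alpha/p.
$$

We drop time indices and mark the next iterate by a subscript $+$. With $x=\bar x_t$, $g=\bar g_t$, $v=-(\alpha/q)\bar u_t^1$ and $w=-(\alpha/p)\bar u_t^2$, the averages obey

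$$
v_+=(1-q)v-\alpha g,\qquad w_+=(1-p)w-\alpha g,\qquad x_+=x+v_++2w_+ .
$$

Conditionally on the past, $g$ has mean $h=\frac1M\sum_m\nabla f_m(x^m)$ and variance at most $s^2=\sigma^2/M$. Define

$$
\mathcal A(a)=\frac1M\sum_m\big[f_m(x^m)+\langle\nabla f_m(x^m),a-x^m\rangle\big],\qquad 
\delta=\frac L{2M}\sum_m\|x^m-x\|^2 .
$$

The function $\mathcal A$ is affine with slope $h$. Assumption 1 gives, for every $a$,

$$
\mathcal A(a)+\frac\mu2\|a-x\|^2\le f(a)\le\mathcal A(a)+\frac L2\|a-x\|^2+\delta. \tag{5}
$$

**Step 1 (two virtual iterates).** Define

$$
z=x+\frac{1-q}{q}v+\frac{2(1-p)}pw,\qquad y=x-\frac{(1-q)v-(1-p)w}{p-q}.
$$

Then $z_+=x+v_+/q+2w_+/p=z-\eta g$. Also $x-y=(v_+-w_+)/(p-q)$, so

$$
y_+=x+2w_+-(1-p)(x-y)=(1-p)y+p\Big(x+\frac{2w_+}p\Big). \tag{6}
$$

The weight $p$ in (6) is the source of the improvement: each step will pay only $p\delta$ for drift.

**Step 2 (progress in function value).** Apply convexity to (6), followed by the upper bound in (5). Since $2L/p=p/(8\alpha)$,

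$$
f(y_+)\le(1-p)f(y)+p\mathcal A(x)+2\langle h,w_+\rangle+\frac p{8\alpha}\|w_+\|^2+p\delta .
$$

The lower bound in (5), at $a=y$ and at $a=0$, gives

$$
\mathcal A(x)\le f(y)+\langle h,x-y\rangle,\qquad \mathcal A(x)\le\langle h,x\rangle-\frac\mu2\|x\|^2 .
$$

We combine these with weights $p-q/2$ and $q/2$. Set

$$
\theta=\frac{p-q/2}{p-q}\in\Big[1,\frac76\Big],\qquad b_1=\theta-\frac12,\qquad b_2=2-\theta-\frac qp .
$$

Both $b_1$ and $b_2$ are at least $1/2$. The definitions of $y$ and $z$ give

$$
\Big(p-\frac q2\Big)(x-y)+\frac q2x+2(1-p)w=\frac q2z+b_1(1-q)v+b_2(1-p)w=:\zeta .
$$

Take conditional expectations and use $\mathbb Ew_+=(1-p)w-\alpha h$. This yields

$$
\mathbb Ef(y_+)\le\Big(1-\frac q2\Big)f(y)-\frac{q\mu}4\|x\|^2+\langle h,\zeta\rangle-2\alpha\|h\|^2+\frac p{8\alpha}\mathbb E\|w_+\|^2+p\delta. \tag{7}
$$

**Step 3 (cancelling the inner product).** Define

$$
W=\frac{b_1\|v\|^2+b_2\|w\|^2}{2\alpha},\qquad V=f(y)+\frac q{4\eta}\|z\|^2+W .
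$$

Expand the squares and use $q\eta/4+\alpha(b_1+b_2)/2=\alpha$ to get

$$
\begin{aligned}
\mathbb E\Big[\frac q{4\eta}\|z_+\|^2+W_+\Big]\le{}&\frac q{4\eta}\|z\|^2+\frac{b_1(1-q)^2\|v\|^2+b_2(1-p)^2\|w\|^2}{2\alpha}\\
&-\langle h,\zeta\rangle+\alpha(\|h\|^2+s^2).
\end{aligned} \tag{8}
$$

Convexity of the squared norm gives

$$
\mathbb E\|w_+\|^2\le(1-p)\|w\|^2+\frac{\alpha^2}p\|h\|^2+\alpha^2s^2 .
$$

Insert this in (7) and add (8). The inner products cancel, and the coefficient of $\|h\|^2$ is $-7\alpha/8$. The coefficient of $\|w\|^2$ is

$$
\frac{b_2(1-p)^2}{2\alpha}+\frac{p(1-p)}{8\alpha}\le\frac{b_2(1-p)}{2\alpha}\le\frac{b_2(1-q)}{2\alpha}.
$$

With $U=\frac\mu4\|x\|^2+W$, we conclude that

$$
\mathbb EV_+\le V-q\Big(\frac{f(y)}2+U\Big)+p\delta+\frac98\alpha s^2 .
$$

**Step 4 (contraction).** Since $\eta\ge\alpha/q$ and $2q/p\le1$,

$$
\frac q{4\eta}\|z\|^2\le\frac{\|qz\|^2}{4\alpha}\le\frac34\Big(\mu\|x\|^2+\frac{\|v\|^2+\|w\|^2}\alpha\Big)\le3U .
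$$

Hence $V\le f(y)+4U$, and

$$
\mathbb EV_+\le\Big(1-\frac q4\Big)V+p\delta+\frac98\alpha s^2. \tag{9}
$$

Initially, $V_0\le\Delta+\frac\mu4\|x_0\|^2\le\frac32\Delta$. Smoothness, the bound $\|\nabla f(y)\|^2\le2Lf(y)$ and $p-q\ge3p/4$ give

$$
f(x)\le2f(y)+L\|x-y\|^2\le2f(y)+\frac{2(\|v\|^2+\|w\|^2)}{9\alpha}\le2V. \tag{10}
$$

**Step 5 (final).** Iterating (9) and applying (10),

$$
\mathbb Ef(\bar x_T)\le3\Delta e^{-qT/4}+\frac{9q\sigma^2}{\mu M}+32\sqrt\kappa\max_t\mathbb E\delta_t .
$$

By Lemma 5, the last term is at most

$$
112\sqrt\kappa\,L\alpha^2K^3(\sigma^2+KG^2)=\frac74\,\frac q\mu(pK)^3(\sigma^2+KG^2).
$$

This proves part (a), and also part (b) when $pK\le1$.

For a homogeneous problem, Steps 1–4 also apply to each worker's own update, with $\delta=0$ and $s=\sigma$. The potential $V$ is convex in $(x,v,w)$, so averaging all states cannot increase its mean over workers. Therefore, for every $K$,

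$$
\mathbb Ef(\bar x_T)\le3\Delta e^{-qT/4}+\frac{9q\sigma^2}\mu .
$$

This proves part (b) when $pK>1$. ∎

### B.1 Key Lemma

**Lemma 5.** *If $pK\le1$, then $\frac1M\sum_m\mathbb E\|x_t^m-\bar x_t\|^2\le7\alpha^2K^3(\sigma^2+KG^2)$ for every $t$.*

*Proof.* For a family $Y=(Y^m)$, use the seminorm $|Y|_*=(\frac1M\sum_m\mathbb E\|Y^m-\bar Y\|^2)^{1/2}$. It is at most the same expression without centering. All states agree at the start $t_0$ of a round, so for $k<K$,

$$
x_{t_0+k}^m-\bar x_{t_0+k}=-\sum_{i<k}S(k-i)\,(g_{t_0+i}^m-\bar g_{t_0+i}).
$$

For the tuning (4), $S(k)\le3\alpha k$. Hence $\sum_{k<K}S(k)\le\frac32\alpha K^2$ and $\sum_{k<K}S(k)^2\le3\alpha^2K^3$.

Split $g^m$ into $\nabla f_m(\bar x)$, the difference $\nabla f_m(x^m)-\nabla f_m(\bar x)$, and the noise. The noise terms are martingale differences. With $r=\max_{k<K}|x_{t_0+k}|_*$, we obtain

$$
r\le\tfrac32\alpha K^2(G+Lr)+\sqrt3\,\alpha K^{3/2}\sigma .
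$$

Since $\alpha LK^2=(pK)^2/16\le1/16$, rearranging and applying Cauchy–Schwarz gives

$$
r^2\le\Big(\frac{32}{29}\Big)^2\cdot\frac{21}4\,\alpha^2K^3(\sigma^2+KG^2)\le 7\alpha^2K^3(\sigma^2+KG^2).\qquad∎
$$

## C Lower Bound for Any Number of Momenta

**Auxiliary notation.** On $f(x)=\lambda x^2/2$ without noise, every worker has $x_t=P_t(\lambda)x_0$, where

$$
P_t(\lambda)=1-\lambda\sum_{s<t}S(t-s)P_s(\lambda). \tag{11}
$$

Since $S(1)>0$, the polynomial $P_t$ has degree exactly $t$. For each $\lambda\in[\mu,L]$, we have $\mathrm{err}\ge\Delta P_T(\lambda)^2$.

**Step 1 (the response time).** Suppose first that $LS(1)\ge8$. All increments of $S$ lie in $[0,S(1)]$, so differencing (11) at $\lambda=L$ gives

$$
|P_{t+1}|\ge(LS(1)-1)|P_t|-LS(1)\sum_{s<t}|P_s| .
$$

By induction, $\sum_{s<t}|P_s|\le|P_t|/2$ and $|P_{t+1}|\ge3|P_t|$. Hence $\mathrm{err}\ge\Delta$.

Otherwise, let $\tau\ge1$ be the largest integer with $\mu\tau S(\tau)\le1/4$. If $\tau\ge T$, induction in (11) gives $3/4\le P_t(\mu)\le1$ for $t\le T$, so $\mathrm{err}\ge\Delta/2$. In both of these cases Theorem 2 holds, with $q=0$ in part (a).

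From now on, assume $LS(1)<8$ and $\tau<T$. By maximality of $\tau$ and (3),

$$
\frac14<\mu(\tau+1)S(\tau+1)\le\min\Big\{\frac{8(\tau+1)^2}\kappa,\ 4\mu\tau S(\tau)\Big\}.
$$

As $\kappa\ge2500$, this gives

$$
\tau\ge\frac{\sqrt\kappa}7,\qquad \frac1{16\mu\tau}\le S(\tau)\le\frac1{4\mu\tau}. \tag{12}
$$

**Step 2 (the initial error).** By (3), $S(k)\le S(\tau)e^{k/\tau}$ for all $k$. For complex $\lambda$ with $|\lambda|\le3\mu$, we claim that $|P_t(\lambda)|\le2e^{3t/\tau}$. This follows by induction from (11), because

$$
|P_t(\lambda)|\le1+6\mu S(\tau)e^{3t/\tau}\sum_{k\ge1}e^{-2k/\tau}\le1+\tfrac34e^{3t/\tau}.
$$

We apply the two-constants theorem [20, §4.3] to the disc of radius $3$ slit along $[1,2]$. It gives a universal $\vartheta\in(0,1)$, the harmonic measure of the slit seen from $0$, such that every polynomial $Q$ satisfies

$$
|Q(0)|\le\Big(\max_{[1,2]}|Q|\Big)^{\vartheta}\Big(\max_{|z|=3}|Q|\Big)^{1-\vartheta}.
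$$

Take $Q(z)=P_T(\mu z)$, for which $Q(0)=1$. It follows that

$$
\mathrm{err}\ge\Delta\max_{[\mu,2\mu]}P_T^2\ge c\Delta e^{-CT/\tau}. \tag{13}
$$

**Step 3 (the variance).** Take $f(x)=\mu x^2/2$ and $x_0=0$, with additive $\mathcal N(0,\sigma^2)$ noise. With the kernel $H$ of Lemma 6, inequality (3) gives

$$
\mathbb E\bar x_T^2\ge\frac{\sigma^2}M\sum_{k\le\tau}H(k)^2\ge\frac{3\sigma^2}{16M}\,\tau S(\tau)^2 .
$$

By (12),

$$
\mathrm{err}\ge\frac{c\sigma^2}{\mu M\tau}. \tag{14}
$$

**Step 4a (the hard instance for drift).** Fix an integer $n$ with $1\le n\le\sqrt\kappa/50$, and set

$$
\ell=\Big\lfloor\frac\tau{2n}\Big\rfloor,\qquad \lambda=\frac1{12\,\ell S(\ell)} .
$$

By (12), $\ell\ge3$ and $\tau/4\le n\ell\le\tau/2$. Also $S(\ell)\ge\ell/(16\mu\tau^2)$, so $\lambda\le22\mu n^2\le L/2$. Writing $a_-=\max\{-a,0\}$, define

$$
f(\chi,x_{(1)},\dots,x_{(n)})=\frac\nu2\chi^2+\sum_{i=1}^n\Big[\frac\mu2x_{(i)}^2+\frac\lambda2(x_{(i)})_-^2\Big],\qquad \nu\in[\mu,2\mu].
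$$

This function is $\mu$-strongly convex and $L$-smooth. Initialize every $x_{(i)}$ at zero, and $\chi$ at a nonzero value $\chi_0$ with $\nu\chi_0^2/2\le\Delta$.

The coordinate $\chi$ receives no noise, so on every worker it equals $P_t(\nu)\chi_0$ at time $t$. The polynomials $P_0,\dots,P_T$ are distinct. We can therefore choose $\nu$ so that their values at $\nu$ are distinct, and then the query point determines the time.

Define the windows

$$
J_i=\{T-\tau+(i-1)\ell,\ \dots,\ T-\tau+i\ell-1\},\qquad i=1,\dots,n.
$$

When $\chi=P_t(\nu)\chi_0$ for some $t\in J_i$, the oracle adds $\mathcal N(0,\sigma^2)$ noise to gradient coordinate $i$. At all other points it is exact. This is a fixed oracle that satisfies Assumption 2.

**Step 4b (the bias from one window).** Fix an integer $k\ge1$. Call $t\in J_i$ *good* if $t-k\in J_i$ and steps $t-k,\dots,t-1$ are all local. Let $N_i$ be the number of good times in $J_i$, and suppose that

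$$
\sum_iN_i\ge n\ell/4. \tag{15}
$$

In particular, $k<\ell$.

Fix $i$, and let $X_t$ be coordinate $i$ of worker 1. Put $a_t=\mathbb EX_t$ and $e_t=\lambda\,\mathbb E(X_t)_-\ge0$. The workers are exchangeable, so taking expectations in (2) gives

$$
a_t=\sum_{s<t}S(t-s)(e_s-\mu a_s).
$$

By Lemma 6, $a_t=\sum_{s<t}H(t-s)e_s$. We have $e_s=0$ before $J_i$, so for $t\le T$ only lags up to $\tau$ occur, and all terms are nonnegative. Let $I_i=\sum_{s\in J_i}e_s$. Since $T-s\ge\tau/2$ for $s\in J_i$, Lemma 6 and (3) give

$$
a_t\le S(\ell)I_i\quad(t\in J_i),\qquad a_T\ge\tfrac38S(\tau)I_i. \tag{16}
$$

At a good time, Lemma 7 gives $\mathbb E|X_t|\ge r:=\sigma\sqrt k\,S(k)/5$. Sum the identity $e_t=\frac\lambda2(\mathbb E|X_t|-a_t)$ over good times and use (16):

$$
I_i\ge\frac\lambda2\big(N_ir-\ell S(\ell)I_i\big)=\frac{\lambda N_ir}2-\frac{I_i}{24}.
$$

Using $S(k)/S(\ell)\ge k/\ell$, we obtain

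$$
I_i\ge\frac{N_ir}{25\,\ell S(\ell)}\ge\frac{N_i\,\sigma k^{3/2}}{125\,\ell^2}.
$$

**Step 4c (adding the windows).** By (15), $\sum_iN_i\ge\tau/16$. With (12) and (16), this gives

$$
\sum_i\mathbb E\bar x_{T,(i)}\ge\frac{c\sigma k^{3/2}}{\mu\ell^2}.
$$

Jensen's inequality, Cauchy–Schwarz and $n\ell\le\tau$ now yield

$$
\mathrm{err}\ge\frac\mu2\sum_i\big(\mathbb E\bar x_{T,(i)}\big)^2\ge\frac{c\sigma^2k^3}{\mu n\ell^4}\ge\frac{c\sigma^2}{\mu\tau}\Big(\frac k\ell\Big)^3. \tag{17}
$$

**Step 5 (counting good times).** Suppose that the last $\tau$ steps contain at most $\rho$ communication steps, where $\rho\ge1$ is an integer. Choose $n=\min\{\rho,\lfloor\sqrt\kappa/50\rfloor\}$. We verify (15) in two cases.

- *Suppose $\tau\ge16\rho$.* Take $k=\lfloor\tau/(16\rho)\rfloor$. Each window start and each communication step excludes at most $k$ times. The number excluded is at most $k(n+\rho)\le\tau/8\le n\ell/2$. Moreover, $k/\ell\ge n/(16\rho)$.
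- *Suppose $\tau<16\rho$ and no two communication steps are consecutive.* Take $k=1$. Then $N_i\ge\lfloor(\ell-1)/2\rfloor\ge\ell/4$, and $k/\ell\ge n/(8\rho)$.

In either case, (17) gives

$$
\mathrm{err}\ge\frac{c\sigma^2}{\mu\tau}\min\Big\{1,\frac{\sqrt\kappa}\rho\Big\}^3. \tag{18}
$$

**Step 6 (final).** For part (a), take $\rho=\lceil\tau/K\rceil$. Either $\rho=1$ or $\rho\le2\tau/K$, and (18) applies because $K\ge2$. Set $q=1/(28\tau)$, which is at most $1/(4\sqrt\kappa)$ by (12). Averaging (13), (14) and (18) proves the claim.

For part (b), take $\rho=R$. If $\tau\ge16R$, use (18) and $\tau<T$. Otherwise, (14) gives $\mathrm{err}\ge c\sigma^2/(\mu MR)$. ∎

### C.1 Key Lemmas

**Lemma 6.** *Define $H(k)=S(k)-\mu\sum_{i=1}^{k-1}S(k-i)H(i)$ for $k\ge1$. The recursion $a_t=\sum_{s<t}S(t-s)(e_s-\mu a_s)$ has the solution $a_t=\sum_{s<t}H(t-s)e_s$. Moreover, $\frac34S(k)\le H(k)\le S(k)$ for $k\le\tau$.*

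*Proof.* The formula follows by substitution. If the bounds hold for all indices below $k\le\tau$, then

$$
0\le\mu\sum_{i<k}S(k-i)H(i)\le\mu kS(k)^2\le S(k)/4 .
$$

This proves the bounds at $k$. ∎

**Lemma 7.** *At every good time $t$, we have $\mathbb E|X_t|\ge\sigma\sqrt k\,S(k)/5$.*

*Proof.* Condition on the history before step $t-k$. During the next $k$ steps, worker 1 runs alone, with independent Gaussian noises $\sigma\xi_0,\dots,\sigma\xi_{k-1}$ in the coordinate under study. Let $X'$ be the trajectory from the same state with these noises negated. It has the same law as $X$.

Put $Z_j=X_{t-k+j}-X'_{t-k+j}$. The coordinate's gradient is $(\mu+\lambda)$-Lipschitz, so

$$
Z_j=-2\sigma\sum_{i<j}S(j-i)\xi_i-\sum_{i<j}S(j-i)E_i,\qquad |E_i|\le(\mu+\lambda)|Z_i| .
$$

The first term has expected absolute value $2d_j$, where

$$
d_j=\sigma\sqrt{2/\pi}\,\Big(\sum_{i\le j}S(i)^2\Big)^{1/2}
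$$

is nondecreasing in $j$. We also have $(\mu+\lambda)kS(k)\le\frac14+\frac1{12}=\frac13$.

Thus $Z^*=\max_{j\le k}\mathbb E|Z_j|$ satisfies $Z^*\le2d_k+Z^*/3$, so $Z^*\le3d_k$. It follows that $\mathbb E|Z_k|\ge2d_k-Z^*/3\ge d_k$. Finally, (3) gives

$$
\mathbb E|X_t|\ge\frac{\mathbb E|Z_k|}2\ge\frac\sigma2\sqrt{\frac{2k}{3\pi}}\,S(k)\ge\frac{\sigma\sqrt k\,S(k)}5.\qquad∎
$$

### C.2 Proof of Corollary 3

Note that $\varepsilon_{\rm sync}=\Lambda\Delta e^{-\Lambda}$.

For part (a), the choice $q=4\Lambda/T$ is admissible and $(pK)^3\le1/M$. Theorem 1(b) bounds the error by $(3+72\Lambda)\sigma^2/(\mu MT)\le75\,\varepsilon_{\rm sync}$.

For part (b), take $q,c,C$ from Theorem 2(a). Its first term gives $CqT\ge\Lambda-\log(A\Lambda/c)$, which is at least $\Lambda/2$ for large $\Lambda$. Its second term then gives

$$
\min\{1,4\sqrt\kappa\,qK\}^3\le\frac{2AC}{cM}.
$$

For large $M$, the right side is below one. Since $qK\ge\Lambda/(2CR)$, the claim follows. ∎

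**The synchronous benchmark.** Steps 1–3 hold for every schedule. They give $\mathrm{err}\ge c\big(\Delta e^{-CqT}+q\sigma^2/(\mu M)\big)$ for some $q\ge0$. Splitting on whether $CqT\ge\Lambda/2$ shows that $\mathrm{err}\ge c\,\varepsilon_{\rm sync}$. For $K=1$ we have $\delta=0$, so (9) and (10) with $q=4\Lambda/T$ give the matching upper bound.

## D Analysis for Convex Objectives

**Auxiliary notation.** With weight decay, the method runs on $F=f+\frac\gamma2\|x-x_0\|^2$. For every $\mu>0$, rearranging powers shows that

$$
\mu D^2\le\varepsilon_{\rm drift}\iff\mu D^2\le\frac{\sigma^2}{\mu T}\min\Big\{1,\frac{(L/\mu)^{3/2}}{R^3}\Big\}. \tag{19}
$$

The equivalence also holds with both inequalities reversed.

**Step 1 (upper bound).** Set

$$
\varepsilon=\frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt{MT}}+\varepsilon_{\rm drift},\qquad \Lambda'=2\log T,\qquad \gamma=\frac{512\Lambda'^2\varepsilon}{D^2}.
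$$

If this $\gamma$ exceeds $L/8$, then $LD^2=\tilde O(\varepsilon)$. In that case a sufficiently small step size without weight decay gives error at most $LD^2$, as required.

Otherwise $\varepsilon\le LD^2$, and $F$ is $\gamma$-strongly convex and $2L$-smooth with initial gap at most $LD^2/2$. Its condition number $2L/\gamma$ is at most $T^2/(256\Lambda'^2)$, so $q=4\Lambda'/T$ is admissible in (4). Since $f-f^*\le F-F^*+\gamma D^2/2$, Theorem 1(b) bounds the error by

$$
\frac{\gamma D^2}2+\frac{3LD^2}{2T^2}+\tilde O\Big(\frac{\sigma^2}{\gamma MT}+\frac{\sigma^2}{\gamma T}\min\Big\{1,\frac{(L/\gamma)^{3/2}}{R^3}\Big\}\Big).
$$

Each of the last two terms inside the parentheses is at most $\gamma D^2$, by $\gamma D^2\ge\varepsilon$ and the reversed form of (19). The total is $\tilde O(\varepsilon)$.

**Step 2 (reducing the lower bound).** For $M\ge2$, Theorem 1 of [5] implies that every algorithm with $R$ rounds of $K$ queries per worker has worst-case error at least

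$$
c\Big(\frac{LD^2}{T^2}+\min\Big\{\frac{\sigma D}{\sqrt{MT}},LD^2\Big\}\Big)
$$

on this class. It remains to prove, for $\sigma>0$, a lower bound of $c\mu D^2$, where

$$
\mu=\min\Big\{\frac L{2500},\ \frac{\varepsilon_{\rm drift}}{D^2}\Big\}.
$$

The scalar examples below are noiseless and start at $x_0=0$.

**Step 3a (large steps).** Suppose $LS(1)\ge8$, and take $f(x)=\frac{L-\gamma}2(x-D)^2$. Then $F$ has curvature $L$ and a minimizer $D'\in[7D/8,D]$. Step 1 of Appendix C gives $|x_T-D'|\ge3D'$. Hence $|x_T-D|\ge D$, and the error is at least $cLD^2$.

**Step 3b (small weight decay).** Suppose $LS(1)<8$ and $\gamma\le\mu/2$, and define $\tau$ as in Appendix C.

If $\tau\ge T$, take $f(x)=\frac{\mu-\gamma}2(x-D)^2$. Then $F$ has curvature $\mu$, and $P_T(\mu)\ge3/4$ gives $x_T\le D/4$. The error is at least $c\mu D^2$.

If $\tau<T$, let $F$ be the instance of Step 4a of Appendix C, with $\rho=R$ and $|\chi_0|\le D/2$. Put $f=F-\frac\gamma2\|x-x_0\|^2$. This function is convex, $L$-smooth and separable, and its minimizer is within distance $2|\chi_0|\le D$ of $x_0$. Moreover,

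$$
f-f^*\ge\frac\mu4\sum_ix_{(i)}^2 .
$$

So (17) and (18) remain valid with half the constant. Together with $\tau<T$ and (19), they give error at least $c\mu D^2$.

**Step 3c (large weight decay).** Suppose $LS(1)<8$ and $\gamma>\mu/2$. Then $\gamma S(1)\le1$. Put $s=\mu D/10$, and let $f$ be a function with derivative

$$
f'(x)=\max\{-s,\,L(x-D)\}.
$$

It is convex and $L$-smooth, has minimizer $D$, and has slope $-s$ on $(-\infty,0.9D]$. While the iterates stay in this interval, Lemma 8 gives

$$
x_t=\frac s\gamma\big(1-P_t(\gamma)\big)\le\frac{1+\sqrt2}5D<\frac D2 .
$$

By induction they never leave it. The error is at least $0.4\,sD=\mu D^2/25$. This completes the proof of Theorem 4. ∎

### D.1 Key Lemma

**Lemma 8.** *If $0<\gamma S(1)\le1$, then $|P_t(\gamma)|\le\sqrt2$ for all $t$.*

*Proof.* Run (1) with $g_t=\gamma x_t$ and $x_{-1}=x_0=1$, so that $x_t=P_t(\gamma)$. Define

$$
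\mathcal E_t=\gamma x_{t-1}x_t+\eta\sum_j\omega_j\frac{1+\beta_j}{2(1-\beta_j)}(u_t^j)^2 .
$$

The update gives the identities

$$
\gamma(x_tx_{t+1}-x_{t-1}x_t)=-\eta\sum_j\omega_j\,g_t(u_{t+1}^j+u_t^j),
$$

$$
g_t(u_{t+1}^j+u_t^j)=\frac{1+\beta_j}{2(1-\beta_j)}\big((u_{t+1}^j)^2-(u_t^j)^2\big)+\frac12(u_{t+1}^j+u_t^j)^2 .
$$

Thus $\mathcal E_t\le\mathcal E_0=\gamma$. By Cauchy–Schwarz,

$$
(x_t-x_{t-1})^2\le S(1)\,\eta\sum_j\frac{\omega_j(u_t^j)^2}{1-\beta_j}.
$$

Since $1/S(1)\ge\gamma$, we conclude that

$$
\gamma\ge\mathcal E_t\ge\gamma x_{t-1}x_t+\frac\gamma2(x_t-x_{t-1})^2=\frac\gamma2(x_t^2+x_{t-1}^2).\qquad∎
$$
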